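# Identifying and Removing a Finite Hidden Confounder from Document–Summary Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a causal model of summarization, a confounder drives the core content, the side content and the style of each document–summary pair. The identifiability theory for this model treats the confounder as observed, although corpora do not record it. We give conditions under which the pairs themselves determine it.

We assume that the confounder has finitely many overlapping classes and that the shared content and the two private factors are independent within each class. Each private factor has linearly independent class laws, and the mixing functions are arbitrary measurable injections. If the class posterior given the content almost surely avoids every polynomial relation, or if each factor has distinct Gaussian class laws, the confounder is identified up to a relabeling that may depend on the content. An asymmetry or continuity condition makes the relabeling constant, which identifies the causal effect of content on the summary.

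Even without these further conditions, an explicit weight, determined by the law of the pairs, makes the three factors independent and preserves the mixing functions. The main proof rests on a uniqueness theorem for matrix families observed through unknown isometries on both sides. All results concern population distributions.

## 1 Introduction

An abstractive summarizer should reproduce the main points of a document, whatever else tends to accompany them in the training corpus. This is difficult because corpora mix sources. A sports desk and a finance desk differ in their subjects, their digressions and their summary styles. A model trained on both can attribute to the subject what is due to the desk.

Chen et al. [3] describe this situation by a structural causal model (SCM). A confounder $u$ influences latent content and style factors, which generate a document $x$ and a summary $y$. Their identifiability argument, like that of the identifiable VAE [13], starts from the distributions of the data given $u$. Since $u$ is not recorded, they substitute a topic label computed from the document. Such a label is a function of $x$, and under general mixing the documents alone cannot reveal whether there is any confounding (Section 6).

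We ask whether the summary supplies the missing information. A pair reveals its shared content $c$, but it reveals the private part of each text only up to an unknown transformation that depends on $c$. For fixed $c$ we have a mixture with two conditionally independent views, which in general is not identifiable [7]. Different values of $c$ share no coordinate system, so the standard three-view theorems [1, 16] do not apply.

We prove two results for finite confounders, under injectivity, overlap, conditional independence and linear independence (Section 3.2).

- **The confounder can be identified (Theorem 1).** Under a variety assumption, or for distinct Gaussian class laws, every admissible model that fits the pairs recovers the number of classes, their posterior and the class-conditional laws, up to labels that may depend on $c$. Asymmetry or continuity fixes the labels. Unlabeled pairs then determine the law of the labeled data.
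- **Its influence can be removed even when it cannot be identified (Theorem 3).** With no variety or labeling condition, an explicit reweighting turns the corpus into an unconfounded one with the same generative mechanisms.

To our knowledge, Theorem 1 is the first result that identifies a hidden confounder from two views with shared content while allowing arbitrary injective mixing and nonparametric latent distributions.

## 2 Related Work

**Identifiable Representation Learning.** The results of [3, 13] use an observed auxiliary variable. Hälvä and Hyvärinen [8] replace it by temporal structure. Kivva et al. [15] dispense with it for Gaussian mixture priors and piecewise affine decoders. Burauel et al. [2] use that theorem to correct for discrete confounding, which makes theirs the closest work in aim. These last two results need no second view. We use the second view to remove both parametric restrictions.

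**Content and Style.** Paired views identify their shared block [19, 29, 30], which is the common part of Gács and Körner [6]. This is the first step of our proof. Separating the private factors usually requires their independence from the content [19], or constraints on the generator's Jacobian [27]. Reweighting can remove a dependence when the nuisance variable is observed [22]. Our weight does not need that variable.

**Hidden Confounders and Mixtures.** The general nonparametric identification theorems for latent classes use three conditionally independent observations [1, 7, 16]. So do the recent results of Saha et al. [23] and Sahani [24]. Proximal inference [21] needs a proxy that the treatment does not affect. Zhou et al. [31] allow the treatment to affect every outcome. They prove that three outcomes suffice and that two do not in general. Viewing $c$ as the treatment, we show that two suffice under the conditions of Theorem 1. The essential extra structure is that the treatment acts on each private factor injectively.

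**Tensor Decomposition.** In PARAFAC2 [9, 14], one factor matrix varies between slices while its Gram matrix stays fixed. Proposition 4 treats a version in which both factor matrices vary in this way, subject to a normalization of total mass.

## 3 A Causal View without Confounder Labels

### 3.1 Causal Relationships

**(1) Separating shared and private factors.** The core content $c$ causes both texts. A factor $s$ causes only the document, and a factor $t$ causes only the summary.

**(2) Hiding the confounder.** An unobserved class $u$ causes $c$, $s$ and $t$, which are independent given $u$. We use no topic guidance.

**(3) Relating to the model of Chen et al.** If their four factors are independent given $u$, take $c=l_{cc}$, $s=(l_{sc},l_{ds})$ and $t=l_{ss}$. Their implementation instead sets $l_{ss}=CR\cdot l_{ds}$, where $CR>0$ is the observed compression rate. If $CR$ is independent of the document factors given $u$, append it to $y$ and take $c=(l_{cc},l_{ds})$, $s=l_{sc}$ and $t=CR$. We do not treat arbitrary links between the two styles.

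### 3.2 Structural Causal Model

All spaces are standard Borel. An SCM $\Theta=(k,\alpha,R,P,Q,f,g)$ draws $u\in\{1,\dots,k\}$ with probability $\alpha_u$ and then generates

$$
(c,s,t)\mid u\ \sim\ R_u\otimes P_u\otimes Q_u,\qquad x=f(c,s),\qquad y=g(c,t).
$$

We call $\Theta$ *admissible* if it has the following properties.

- **(A1) Injectivity.** The maps $f$ and $g$ are measurable and injective.
- **(A2) Overlap.** Every $\alpha_u$ is positive. Within each of the families $R$, $P$ and $Q$, all $k$ laws have the same null sets.
- **(A3) Relevance.** The laws $P_1,\dots,P_k$ are linearly independent, and so are $Q_1,\dots,Q_k$.

As in [3], Euclidean observations may also carry independent additive noise. We require its law to be known and its characteristic function to vanish nowhere. The symbols $x,y$ always denote the noiseless pair.

Write

$$
w_u(c)=\Pr(u\mid c),\qquad \mu_u^c=f(c,\cdot)_\#P_u,\qquad \nu_u^c=g(c,\cdot)_\#Q_u .
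$$

By (A2), $w_u(c)>0$ almost surely. The law of the pair given $c$ is

$$
J_c=\sum_u w_u(c)\,\mu_u^c\otimes\nu_u^c. \tag{1}
$$

Its law under the intervention $do(c)$ is $\sum_u\alpha_u\,\mu_u^c\otimes\nu_u^c$. Spurious correlation arises because $w(c)$ differs from $\alpha$.

### 3.3 Identifiability Analysis

By (A1), the factors are functions of $(x,y)$. Two SCMs with the same law of $(x,y)$ therefore define their factors on one probability space. Tildes mark the objects of the second SCM.

**Definition (Equivalence).** Two such SCMs are *locally equivalent* if $k=\tilde k$, the contents $c$ and $\tilde c$ are almost surely measurable functions of each other, and for almost every $c$ some permutation $\pi_c$ satisfies

$$
\big(\tilde w_u(\tilde c),\ \tilde\mu_u^{\tilde c},\ \tilde\nu_u^{\tilde c}\big)=\big(w_{\pi_c(u)}(c),\ \mu^c_{\pi_c(u)},\ \nu^c_{\pi_c(u)}\big)\quad\text{for all }u .
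$$

They are *equivalent* if $\pi_c$ can be chosen constant.

Below, a *form* is a homogeneous polynomial, and $\|\cdot\|$ is the total variation norm, equal to one on probability measures.

**Theorem 1 (Identifiability of the confounder).** *Let $\Theta$ and $\tilde\Theta$ be admissible SCMs with the same law of $(x,y)$. Suppose that $\Theta$ satisfies one of the following.*

- **(V) Variety.** *For every nonzero form $h$ in $k$ variables, $h(w(c))\ne0$ almost surely.*
- **(E) Polynomial exponential families.** *Each of $c,s,t$ ranges over a Euclidean space, and its $k$ class densities are positive, pairwise distinct and have polynomial log-ratios.*

*Then $\Theta$ and $\tilde\Theta$ are locally equivalent. They are equivalent if, in addition, one of the following holds.*

- **(L1) Asymmetry.** *The identity is the only permutation $\pi$ such that $\|\sum_u a_uP_{\pi(u)}\|=\|\sum_u a_uP_u\|$ and $\|\sum_u a_uQ_{\pi(u)}\|=\|\sum_u a_uQ_u\|$ for all $a\in\mathbb R^k$.*
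- **(L2) Continuity.** *In both SCMs the latent spaces are connected manifolds and the class densities are positive and continuous. The two maps from latent factors to $(x,y)$ are homeomorphisms onto the same set.*

**Corollary 2 (Effects and factors).** *Let $\Theta$ and $\tilde\Theta$ be equivalent admissible SCMs, labeled so that $\pi_c$ is the identity.*

1. *They give the same law of $(u,x,y)$ and, for almost every $c$, the same law of $(x,y)$ under $do(c)$.*
2. *For a factor $z\in\{c,s,t\}$, let $\ell(z)$ be the vector of its class likelihood ratios against class 1. Then $\ell(z)=\tilde\ell(\tilde z)$ almost surely. If $\ell$ and $\tilde\ell$ are injective, $z$ and $\tilde z$ are functions of each other.*
3. *Suppose that $z\in\mathbb R^d$ and $\tilde z$ are nondegenerate Gaussians with diagonal covariance in each class, and that the differences of the natural parameters of $z$ span $\mathbb R^{2d}$. Then each coordinate of $z$ is an affine function of a single coordinate of $\tilde z$, and these coordinates are distinct.*

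**Discussion.** Conditions (V), (E) and (L1) concern only the true model. The learner need not know $k$, the latent dimensions or the distribution families.

Condition (V) holds whenever $w(c)$ has a density on the simplex. It can also hold for scalar content and any $k$. An example is $w_u(c)\propto e^{\lambda_uc}$, where $c$ has a density and the numbers $\lambda_u-\lambda_1$, $u\ge2$, are rationally independent.

Condition (E) covers every choice of distinct nondegenerate Gaussians, with no exceptional parameters. Condition (L1) holds, for instance, if $k\ge3$ and the distances $\|P_u-P_v\|$, $u<v$, are distinct.

Part 3 of the corollary gives the coordinatewise conclusion sought in [3], with $u$ unobserved. It needs many classes. Theorem 1 and the identification of effects impose no relation between $k$ and the dimensions.

## 4 Causality Inspired Reweighting

The next construction removes confounding without recovering $u$. The mixture (1) may have many decompositions, but all minimal ones span the same spaces of measures. We select one probability measure from each space by a rule that commutes with injective maps. The idea is in the spirit of Lewis's canonical density for subspaces of $L^p$ [18].

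For a nonzero finite-dimensional space $V$ of finite signed measures, draw $v$ uniformly from its unit ball and put

$$
\mathfrak m(V)=\frac{\mathbb E\,|v|}{\mathbb E\,\|v\|},
$$

where $|v|$ is the variation measure of $v$. With $E$ ranging over measurable sets, define

$$
V_c=\operatorname{span}\{J_c(\cdot\times E)\},\qquad V'_c=\operatorname{span}\{J_c(E\times\cdot)\},\qquad
W=\frac{d\,[\mathfrak m(V_c)\otimes\mathfrak m(V'_c)]}{dJ_c}.
$$

**Theorem 3 (Deconfounding).** *In every admissible SCM, $W$ is well defined, positive and determined almost surely by the law of $(x,y)$. After reweighting by $W$, the factors $c,s,t$ are independent, $c$ keeps its law, and*

$$
s\sim P^*=\mathfrak m(\operatorname{span}_uP_u),\qquad t\sim Q^*=\mathfrak m(\operatorname{span}_uQ_u).
$$

*In particular, the reweighted conditional law of $y$ given $x$ is $g(c,\cdot)_\#Q^*$.*

This conditional law is the population target of likelihood training with weight $W$. It applies the true summary mechanism to the document's content, in a style drawn independently of that content. It does not depend on $\alpha$ or $R$, so it is the same across corpora that associate contents with classes in different ways.

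Concretely, for fixed $c$, write the density of $J_c$ against the product of its marginals as $\sum_{j=1}^k\phi_j(x)\psi_j(y)$, as in nonlinear canonical correlation analysis. Then

$$
W(x,y)=\Big(\frac{k+1}{k}\Big)^2\ \frac{\mathbb E_a|a\cdot\phi(x)|\ \ \mathbb E_b|b\cdot\psi(y)|}{\phi(x)\cdot\psi(y)} .
$$

Here $a$ is uniform on $\{a:\mathbb E[\,|a\cdot\phi(x)|\mid c\,]\le1\}$, and $b$ is defined likewise from $\psi$.

## 5 Proof

Steps (1) and (2) reduce the problem to matrix equations and prove Theorem 3. Steps (3) and (4) solve these equations under (V), and step (5) solves them under (E). Step (6) fixes the labels, and step (7) proves the corollary.

### (1) Denoising and isolating the content

If there is noise, division of characteristic functions recovers the law of the noiseless pair.

An injective measurable map between standard Borel spaces has a measurable image and a measurable inverse on that image (the Lusin–Souslin theorem). Hence $c$ is a function of $x$ and also a function of $y$.

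Conversely, suppose that $F(x)=G(y)$ almost surely. By (A2), the law of $(c,s,t)$ has the same null sets as $R_1\otimes P_1\otimes Q_1$. So for almost every $c$, the identity $F(f(c,s))=G(g(c,t))$ holds for $P_1\otimes Q_1$-almost every $(s,t)$. Two independent variables that are almost surely equal are constant. Thus $F(x)$ is almost surely a function of $c$.

The $\sigma$-field of $c$ is therefore determined, up to null sets, by the law of $(x,y)$. It follows that $c$ and $\tilde c$ are functions of each other and that $J_c=\tilde J_{\tilde c}$ almost surely. From now on we index both models by $c$ and discard a null set of contents.

### (2) Normalizing

Pushforward by an injective measurable map is linear, commutes with $v\mapsto|v|$, and preserves the norm. In particular,

$$
\Big\|\sum_ua_u\mu_u^c\Big\|=\Big\|\sum_ua_uP_u\Big\|=:N(a). \tag{2}
$$

By (A3), $N$ is a norm on $\mathbb R^k$. It is a classical invariant of the statistical experiment $(P_u)$ [28], and it does not depend on $c$.

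The $\nu_u^c$ are linearly independent, so the vectors $(\nu_u^c(E))_u$ span $\mathbb R^k$. Since $w(c)$ is positive, (1) gives $V_c=\operatorname{span}_u\mu_u^c$. Likewise $V'_c=\operatorname{span}_u\nu_u^c$.

*Proof of Theorem 3.* Pushforward by $f(c,\cdot)$ is a linear isometry from $\operatorname{span}_uP_u$ onto $V_c$. It carries the uniform law on one unit ball to the uniform law on the other. Hence $\mathfrak m(V_c)=f(c,\cdot)_\#P^*$, and similarly $\mathfrak m(V_c')=g(c,\cdot)_\#Q^*$.

Let $p_u=dP_u/dP_1$ and $q_u=dQ_u/dQ_1$. The density $p^*=dP^*/dP_1$ is proportional to $\mathbb E_a|\sum_ua_up_u|$, with $a$ uniform on $\{N\le1\}$. It is therefore positive, and so is $q^*=dQ^*/dQ_1$. Consequently

$$
W=\frac{p^*(s)\,q^*(t)}{\sum_uw_u(c)\,p_u(s)\,q_u(t)} .
$$

The denominator is the density of $(s,t)$ given $c$, which proves the claims about the reweighted law. The definition of $W$ involves only $J_c$, which is determined by step (1). ∎

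We return to Theorem 1. The two models have the same spaces $V_c$ and $V'_c$, so $k=\tilde k$. Regarding the component measures as column vectors, there are unique invertible matrices with

$$
\tilde\mu^c=A_c\,\mu^c,\qquad \tilde\nu^c=B_c\,\nu^c .
$$

They are measurable in $c$, as one sees by evaluating on a countable generating algebra. Local equivalence is the statement that $A_c=B_c$ is a permutation matrix for almost every $c$. The weights then match by (1).

By (2), $\tilde N(a)=N(A_c^\top a)$. We turn this into a quadratic relation using the inertia ellipsoid of the norm (cf. [20]). Put

$$
\Sigma=\big(\mathbb E[aa^\top]\big)^{-1},\qquad a\text{ uniform on }\{N\le1\}.
$$

Define $\Gamma$ in the same way from $Q$, and $\tilde\Sigma,\tilde\Gamma$ from the second model. These four matrices are positive definite and independent of $c$.

Let $D=\operatorname{diag}(w)$ and $\tilde D=\operatorname{diag}(\tilde w)$, and let $\mathbf 1$ be the vector of ones. Suppressing $c$, we obtain

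$$
A\Sigma A^\top=\tilde\Sigma,\qquad B\Gamma B^\top=\tilde\Gamma,\qquad A\mathbf 1=B\mathbf 1=\mathbf 1,\qquad A^\top\tilde DB=D. \tag{3}
$$

The first equation holds because $\{\tilde N\le1\}=A^{-\top}\{N\le1\}$, and the second is analogous. The third compares total masses. The fourth compares the coefficients of the linearly independent measures $\mu_i^c\otimes\nu_j^c$ in (1).

**Proposition 4 (Two-sided uniqueness).** *For any real positive definite $k\times k$ matrices $\Sigma,\Gamma,\tilde\Sigma,\tilde\Gamma$ there is a nonzero form $h$ with the following property. In every real solution $(A,B,w,\tilde w)$ of (3) with $h(w)\neq0$, the matrices $A$ and $B$ are the same permutation matrix.*

The form $h$ does not depend on $c$, so the proposition gives local equivalence under (V). We prove it in the next two steps, using two standard facts. A *cone* is a common zero set of complex forms.

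- **(F1)** If forms of positive degree have no common zero on a cone except the origin, the map they define on that cone is finite. It sends subvarieties onto closed subvarieties of the same dimension [25, §I.5.3].
- **(F2)** Let $Y$ be an irreducible cone of dimension $k\ge2$ and degree $\delta$, and take a form of degree $j\ge1$ that does not vanish identically on $Y$. Every component of its zero set in $Y$ has dimension $k-1$. Their degrees, counted with positive integer multiplicities, sum to $j\delta$. The multiplicity is one where the intersection is generically transverse [10, §I.7].

### (3) Matching the weights

**Invariants.** Since $D$ and $\tilde D$ are symmetric, (3) gives $\tilde D=A^{-\top}DB^{-1}=B^{-\top}DA^{-1}$. Hence

$$
\tilde\Sigma\tilde D=A(\Sigma D)B^{-1},\qquad \tilde\Gamma\tilde D=B(\Gamma D)A^{-1},\qquad \mathbf 1^\top\tilde D=\mathbf 1^\top DA^{-1}=\mathbf 1^\top DB^{-1}. \tag{4}
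$$

For $w\in\mathbb C^k$, let $\chi_j(w)$ be the $j$th elementary symmetric function of the eigenvalues of $\Sigma D\Gamma D$. For $j\geq1$, let

$$
m_j(w)=\mathbf 1^\top D\Sigma D\Gamma D\Sigma\cdots D\,\mathbf 1
$$

be the alternating word with $j$ factors $D$. Let $m_j'$ be the same word with $\Sigma$ and $\Gamma$ exchanged. Thus $m_1=\sum_uw_u$, $m_2=w^\top\Sigma w$ and $m_2'=w^\top\Gamma w$.

By (4), every solution of (3) has $(w,\tilde w)$ in the cone

$$
Z=\{(w,\tilde w)\in\mathbb C^{2k}:\ \chi_j(w)=\tilde\chi_j(\tilde w),\ m_j(w)=\tilde m_j(\tilde w),\ m'_j(w)=\tilde m'_j(\tilde w)\ \text{ for all }j\}.
$$

If $w$ vanishes outside an index set $I$, its invariants equal those formed from $w_I$ and the principal submatrices $\Sigma_{II},\Gamma_{II}$. In particular, if $I\neq\emptyset$ is the support of $w$, then

$$
\chi_{|I|}(w)=\det\Sigma_{II}\,\det\Gamma_{II}\prod_{u\in I}w_u^2\ne0. \tag{5}
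$$

Principal minors play the same role in the multiplicative inverse eigenvalue problem [5].

By (5), the $\chi_j$ have no common zero except the origin. Fact (F1) now has two consequences. First, $(\chi_1,\dots,\chi_k)$ maps $\mathbb C^k$ onto itself, so its Jacobian determinant is not identically zero. Second, both projections $Z\to\mathbb C^k$ are finite, because on $Z$ we have $w=0$ if and only if $\tilde w=0$. So $\dim Z\le k$, and each component of dimension $k$ projects onto both copies of $\mathbb C^k$.

**Lemma 5.** *Every $k$-dimensional irreducible component $Y$ of $Z$ is the graph $\tilde w=\Pi w$ of a permutation matrix.*

*Proof.* We use induction on $k$, for all choices of the four matrices. For $k=1$, the invariant $m_1$ gives $\tilde w=w$.

Let $k\ge2$, let $\delta$ be the degree of $Y$, and write $\sigma_j$ for the elementary symmetric polynomials. By (5), $\sigma_k(\tilde w)^2$ is a fixed nonzero multiple of $\sigma_k(w)^2$ on $Z$. Since $Y$ is irreducible, there is a constant $\kappa\neq0$ such that

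$$
\sigma_k(\tilde w)=\kappa\,\sigma_k(w)\quad\text{on }Y. \tag{6}
$$

*(a) The coordinate sections of $Y$ are unions of linear spaces.* Fix $u$ and a component $Y'$ of $Y\cap\{w_u=0\}$. It has dimension $k-1$. By (6) and irreducibility, some coordinate $\tilde w_v$ vanishes on $Y'$.

Thus $Y'$ is a component of maximal dimension in the cone $Z$ built from the principal submatrices that omit $u$ and $v$, respectively. By induction, $Y'$ is a linear space on which $\tilde w$ is a fixed rearrangement of $w$. It projects onto $\{w_u=0\}$ and onto $\{\tilde w_v=0\}$.

*(b) These sections are generically transverse.* Set

$$
\Psi=(\chi_1,\dots,\chi_{k-1},\kappa\sigma_k),\qquad \tilde\Psi=(\tilde\chi_1,\dots,\tilde\chi_{k-1},\sigma_k).
$$

Then $\Psi(w)=\tilde\Psi(\tilde w)$ on $Y$. At a generic point of $\{\tilde w_v=0\}$, the differential $d\sigma_k$ is a nonzero multiple of $d\tilde w_v$. The restrictions of $\tilde\chi_1,\dots,\tilde\chi_{k-1}$ to that hyperplane have a generically invertible Jacobian, by the first consequence of (F1) in dimension $k-1$. So the Jacobian of $\tilde\Psi$ is invertible at such a point.

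Near a generic point of $Y'$, the equation $\Psi(w)=\tilde\Psi(\tilde w)$ therefore defines a smooth variety of dimension $k$ with local coordinates $w$. It contains $Y$, which has the same dimension, so the two agree locally. Hence $\{w_u=0\}$ meets $Y$ transversely there.

*(c) Counting components.* By (a), (b) and (F2), each section $Y\cap\{w_u=0\}$ consists of exactly $\delta$ linear spaces. Spaces belonging to different $u$ have different projections. So $Y$ contains $k\delta$ distinct linear spaces of dimension $k-1$, on each of which $\tilde w$ rearranges $w$.

The form $\sigma_j(\tilde w)-\sigma_j(w)$ vanishes on all of them. If it did not vanish identically on $Y$, then (F2) would give $k\delta\le j\delta$. Therefore

$$
\sigma_j(\tilde w)=\sigma_j(w)\quad\text{on }Y,\qquad 1\le j<k. \tag{7}
$$

*(d) The constant $\kappa$ equals one.* Suppose not. The variety $Y$ contains a point $(w^0,\mathbf 1)$. By (6) and (7), the entries of $w^0$ are the roots of

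$$
(z-1)^k+(-1)^k(\kappa^{-1}-1),
$$

and these roots are distinct. Near this point, (6) and (7) therefore define $w$ as a holomorphic function of $\sigma_1(\tilde w),\dots,\sigma_k(\tilde w)$. By dimension, $Y$ agrees locally with this graph.

It follows that $\tilde w^\top\tilde\Sigma\tilde w=w^\top\Sigma w$ is a symmetric function of $\tilde w$ near $\mathbf 1$, and hence everywhere. So $\tilde\Sigma=\tilde\beta I+\tilde\gamma\mathbf 1\mathbf 1^\top$. Exchanging the two models gives $\Sigma=\beta I+\gamma\mathbf 1\mathbf 1^\top$, with $\beta>0$ by positive definiteness. The same argument applies to $\Gamma$ and $\tilde\Gamma$.

We next show that $\Sigma=\tilde\Sigma$. Each space in (a) contains a point whose two entries are standard basis vectors. Evaluating $m_2$ there gives $\beta+\gamma=\tilde\beta+\tilde\gamma$.

For a second relation, take a point of $Y$ with $\sigma_k(w)\ne0$ and put

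$$
n_j=\mathbf 1^\top(D\Gamma D\Sigma)^j\,\Sigma^{-1}\mathbf 1 .
$$

For $j\ge1$ we have $n_j=m'_{2j}$. The Cayley–Hamilton theorem gives $\sum_{j=0}^k(-1)^j\chi_j\,n_{k-j}=0$, where $\chi_0=1$ and $\chi_k\neq0$. The invariants thus determine $n_0=k/(\beta+k\gamma)$, so $\beta+k\gamma=\tilde\beta+k\tilde\gamma$. Since $k\ge2$, we conclude that $\Sigma=\tilde\Sigma$. Likewise $\Gamma=\tilde\Gamma$.

Now $m_k$ and $\tilde m_k$ are the same polynomial. Expand each matrix in this word into its multiple of $I$ and its multiple of $\mathbf 1\mathbf 1^\top$. The result is a positive multiple of $\sum_uw_u^k$ plus a polynomial in the lower power sums. By (7) and Newton's identities, the lower power sums of $w$ and $\tilde w$ agree on $Y$. So the $k$th power sums agree too, and then $\sigma_k(\tilde w)=\sigma_k(w)$ on $Y$. This contradicts (6) with $\kappa\ne1$.

*(e) Conclusion.* All elementary symmetric functions of $w$ and $\tilde w$ agree on $Y$. Hence $Y$ lies in the finite union of the permutation graphs. Being irreducible of dimension $k$, it is one of them. ∎

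The remaining components of $Z$ project to cones of dimension less than $k$. Choose a nonzero form $h_0(w)$ that vanishes on all these projections.

Consider a solution of (3) with $h_0(w)\ne0$. It lies on a graph $\tilde w=\Pi w$ that is contained in $Z$. The invariants $m_2$ and $m_2'$ on that graph give $\tilde\Sigma=\Pi\Sigma\Pi^\top$ and $\tilde\Gamma=\Pi\Gamma\Pi^\top$. Replacing $(A,B)$ by $(\Pi^\top A,\Pi^\top B)$ and using (4), we obtain

$$
A\,\Sigma D=\Sigma D\,B,\qquad B\,\Gamma D=\Gamma D\,A,\qquad A\mathbf 1=B\mathbf 1=\mathbf 1. \tag{8}
$$

### (4) Matching the components

**Lemma 6.** *There is a nonzero form $h_1$, depending only on $\Sigma$ and $\Gamma$, such that (8) and $h_1(w)\neq0$ imply $A=B=I$.*

*Proof.* By (8), the matrix $M=\operatorname{diag}(A,B)$ fixes $(\mathbf 1,0)$ and $(0,\mathbf 1)$ and commutes with

$$
T(w)=\begin{pmatrix}0&\Sigma D\\ \Gamma D&0\end{pmatrix}=\begin{pmatrix}\Sigma&0\\0&\Gamma\end{pmatrix}\begin{pmatrix}0&D\\D&0\end{pmatrix}.
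$$

We argue as in the Hautus controllability test [11]. If $M\ne I$, the row space of $M-I$ is nonzero, is invariant under right multiplication by $T$, and annihilates both fixed vectors. It contains a complex left eigenvector of $T$. So there are $\lambda$ and $(\xi,\eta)\ne0$ with

$$
D\Gamma\eta=\lambda\xi,\qquad D\Sigma\xi=\lambda\eta,\qquad \mathbf 1^\top\xi=\mathbf 1^\top\eta=0. \tag{9}
$$

Let $\mathcal E\subset\mathbb C^{k+1}$ be the set of $(w,\lambda)$ for which (9) has a nonzero solution. It is a cone, defined by minors, and it lies in the hypersurface $\det(\lambda I-T(w))=0$. It suffices to prove $\dim\mathcal E<k$, since a nonzero form $h_1$ then vanishes on its projection to $\mathbb C^k$.

Otherwise $\mathcal E$ contains the zero set of an irreducible factor $F(w,\lambda)$ of the determinant. This factor is homogeneous and can be taken monic in $\lambda$. The sum of the squares of its roots in $\lambda$ is a quadratic form $q(w)$.

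For real $w$, the matrix $T(w)$ is a positive definite matrix times a symmetric one, so its eigenvalues are real. Hence $q\ge0$ on $\mathbb R^k$. Also $q(\mathbf 1)>0$, because $T(\mathbf 1)$ is invertible. A nonzero positive semidefinite form is positive at some standard basis vector $\mathbf e_u$. So $(\mathbf e_u,\lambda)\in\mathcal E$ for some $\lambda\ne0$.

At this point, the first two equations of (9) make $\xi$ and $\eta$ multiples of $\mathbf e_u$. The last equation makes them zero, a contradiction. ∎

Proposition 4 follows with $h=h_0h_1$, multiplied by its complex conjugate if necessary to make it real. ∎

*Remark (discrete content).* For $k\geq2$, condition (V) excludes atoms in the law of $c$. Suppose only that no nonzero form vanishes at $w(c)$ with probability one, as is possible for countable content. Proposition 4 applies to at least one content, so after relabeling $\tilde\Sigma=\Sigma$ and $\tilde\Gamma=\Gamma$. A second application identifies the decomposition (1) at almost every $c$ for which $w(c)$ avoids one hypersurface, determined by $P$ and $Q$ alone.

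### (5) Polynomial exponential families

Assume (E). Consider the compact matrix group

$$
\mathcal G=\{A:\ A\mathbf 1=\mathbf 1,\ N(A^\top a)=N(a)\text{ for all }a\}.
$$

We claim that it is finite. For $A\in\mathcal G$, the measure $\sum_vA_{iv}P_v$ has norm one and mass one, so it is nonnegative. The ratios $p_v=dP_v/dP_1$ are continuous, and therefore

$$
\sum_vA_{iv}\,p_v(s)\ge0\quad\text{for all }i\text{ and }s. \tag{10}
$$

The pairwise log-ratios are nonconstant polynomials, so along a generic ray each tends to $+\infty$ or $-\infty$. Following Teicher's ordering argument [26], number the classes so that $p_v/p_j\to0$ along this ray whenever $v>j$.

Let $L$ belong to the Lie algebra of $\mathcal G$. We show by induction on columns that $L$ is upper triangular. If its first $j-1$ columns have this property, then $(e^{\tau L})_{iv}=0$ for $v<j\le i$. For $i>j$, apply (10) to $e^{\tau L}$, divide by $p_j$, and pass to the limit along the ray. This gives $(e^{\tau L})_{ij}\ge0$ for all real $\tau$. The entry vanishes at $\tau=0$, so $L_{ij}=0$.

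The eigenvalues of $L$ are therefore real. Since $e^{\tau L}$ is bounded for $\tau\in\mathbb R$, they are zero and $L$ has no nilpotent part. Thus $L=0$, and $\mathcal G$ is finite. The same holds for the group defined by $Q$.

Since $\tilde N(a)=N(A_c^\top a)$ for every $c$, we have $A_{c'}^{-1}A_c\in\mathcal G$, and similarly for $B$. So $(A_c,B_c)$ takes finitely many values. Let $(A,B)$ be a value taken on a set of positive probability, and fix $c'$ in that set.

For $u\ne v$, the function $\log(w_u/w_v)$ is a nonconstant polynomial, so its level sets are null. The set therefore contains a $c$ for which the $k$ ratios $w_u(c)/w_u(c')$ are distinct. We finish by the usual simultaneous diagonalization [17]. By (3),

$$
D(c)D(c')^{-1}=A^\top\,\tilde D(c)\tilde D(c')^{-1}A^{-\top}.
$$

The columns of $A^\top$ are thus eigenvectors of a diagonal matrix with distinct entries. So $A$ has one nonzero entry in each row and column, and $A\mathbf 1=\mathbf 1$ makes it a permutation matrix. Then $B=\tilde D^{-1}AD$ has the same pattern of nonzero entries, and $B\mathbf 1=\mathbf 1$ gives $B=A$. This proves local equivalence under (E).

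### (6) Aligning the labels

Local equivalence and (2) give $\|\sum_ua_uP_{\pi_c(u)}\|=\|\sum_ua_u\tilde P_u\|$, and likewise for $Q$. The right sides do not depend on $c$. So $\pi_c\pi_{c'}^{-1}$ is a symmetry of the kind described in (L1), and under (L1) the permutation is constant.

Assume (L2) instead. The class posteriors given $(x,y)$ in the two models are continuous functions $\rho_u$ and $\tilde\rho_u$ of the true factors $(c,s,t)$. For each permutation $\pi$, the set

$$
E_\pi=\{c:\ \tilde\rho_u(c,s,t)=\rho_{\pi(u)}(c,s,t)\text{ for all }u,s,t\}
$$

is closed. By local equivalence and continuity, the union of these sets has full measure. It is closed and dense, so it is the whole content space.

The sets are disjoint, because (A3) makes the functions $\rho_u(c,\cdot,\cdot)$ linearly independent for every $c$. By connectedness, only one of them is nonempty. This completes the proof of Theorem 1. ∎

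### (7) Recovering effects and factors

*Proof of Corollary 2.* The law of $(u,x,y)$ is obtained by integrating $w_u(c)\,\mu_u^c\otimes\nu_u^c$ over $c$, and $\alpha_u=\mathbb E\,w_u(c)$. This proves part 1.

The likelihood ratios of $c$, $s$ and $t$ are, respectively,

$$
\frac{\alpha_1w_u(c)}{\alpha_uw_1(c)},\qquad \frac{d\mu^c_u}{d\mu^c_1}(x),\qquad \frac{d\nu^c_u}{d\nu^c_1}(y).
$$

These agree in the two models, which proves part 2.

For part 3, take logarithms in part 2 and solve the resulting linear system, as in [13]. This gives $z_i=F_i(\tilde z)$ and $z_i^2=G_i(\tilde z)$ almost surely, where $F_i$ and $G_i$ are sums of univariate polynomials of degree at most two. Since $\tilde z$ has a density, $F_i^2=G_i$ identically. Comparing degrees shows that $F_i$ is affine, and the absence of cross terms shows that it involves at most one coordinate. Since $z$ has a density, each $F_i$ is nonconstant and different $i$ use different coordinates. ∎

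## 6 Impact of the Assumptions

We examine four questions through exact examples. In the last three, the true model has $x=(c,s)$ and $y=(c,t)$.

**RQ1: Would documents alone suffice?** No. Suppose that $(c,s)$ has a positive Euclidean density. Successive conditional distribution functions transform $s$, invertibly for each $c$, into a uniform vector independent of $c$ [12]. The law of $(c,x)$ is then also generated by a model with $k=1$. Topic labels computed from $x$ cannot distinguish the two models.

**RQ2: Can (V) be weakened to linear independence of the $R_u$?** No, although this would suffice if $c,s,t$ were observed [1]. A single quadratic relation can destroy identifiability.

Take $k=3$ and nodes $(z_1,z_2,z_3)=(1,i,-i)$. Given $u$, let $s$ and $t$ each have density $\zeta\mapsto1+\frac12\operatorname{Re}(\bar z_u\zeta)$ against the uniform law on the unit circle. Let $c$ be uniform on $(\frac14,\frac13)$, and set

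$$
r=\sqrt{(1-c)(1-3c)},\qquad w(c)=\Big(c,\ \frac{1-c+r}2,\ \frac{1-c-r}2\Big).
$$

The weights are positive and linearly independent as functions of $c$, but $2w_2w_3=w_1(w_2+w_3)$.

The law of $(s,t)$ given $c$ depends on the weights and nodes only through

$$
M_1=\sum_uw_uz_u=c+ir,\qquad M_2=\sum_uw_uz_u^2=2c-1=-|M_1| .
$$

Put $\varphi=\arg M_1\in(0,\pi/3)$, $\theta=(\varphi+\pi)/3$ and $\omega=e^{2\pi i/3}$. Define

$$
\tilde w_u=\tfrac13\big(1+2\operatorname{Re}(M_1e^{-i\theta}\omega^{-u})\big),
$$

which is positive because $|M_1|<\frac12$. With these weights, the nodes $e^{i\theta}\omega^u$ have first moment $M_1$ and second moment $e^{3i\theta}\bar M_1=M_2$.

So the SCM with fixed nodes $\omega^u$, weights $\tilde w(c)$, and mechanisms $x=(c,e^{i\theta(c)}\tilde s)$ and $y=(c,e^{i\theta(c)}\tilde t)$ generates the same pairs. Both models are admissible, and (L2) holds.

Under $do(c)$, the mean of the second coordinate of $y$ is constant in the first model. In the second it equals $\frac14e^{i\theta(c)}\,\mathbb E[M_1e^{-i\theta}]$. The expectation is nonzero because $\varphi-\theta\in(-\pi/3,-\pi/9)$, so this mean varies with $c$.

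**RQ3: Is a labeling condition needed?** Yes. Let $u=\pm1$ be uniform and let $c,s,t$ be independent $N(u,1)$ given $u$. Both (V) and (E) hold. Multiplying $u$, $s$ and $t$ by $\operatorname{sgn}c$ gives another admissible SCM for the same pairs, with discontinuous mixing. The interventional mean of the second coordinate of $y$ changes from $0$ to $\operatorname{sgn}(c)\,\mathbb E\tilde u\ne0$.

**RQ4: Can the confounder be continuous?** Not without further assumptions, as is familiar from linear Gaussian models [4]. Let $u$ be standard normal and let $c,s,t$ be independent $N(u,1)$ given $u$. Adding $\theta c$ to each of $u,s,t$ preserves conditional independence. With $x=(c,\tilde s-\theta c)$ and $y=(c,\tilde t-\theta c)$, the pairs are unchanged, while the causal slope becomes $-\theta$ for any real $\theta$.

## 7 Conclusion

In an admissible SCM, document–summary pairs determine a reweighting that removes a finite confounder's influence. Under the additional conditions of Theorem 1, they also determine the joint law with the confounder and the causal effect of content on the summary. The labels required by earlier identifiability arguments can then be recovered, in distribution, from the pairs.

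The results assume exactly shared content, injective mechanisms, conditional independence of the private factors, and a known noise law if noise is present. We give no sample complexity bound, and the proof of Theorem 1 does not supply an efficient algorithm. Stability under approximately shared content is the next question to settle before these results can guide training on real text.
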